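# Quantum Info-Clustering: Realizing the Dilworth Truncation by Shuffling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the info-clustering hierarchy of a finite-dimensional quantum state, on a fixed number of parties, describes exactly which correlations survive local shuffling. Each party groups its copies of the state into $2^{d\gamma}$ records of length $d$ and permutes the records at random. As $d\to\infty$, the von Neumann entropy per copy of every set of parties tends to the Dilworth truncation of the residual entropy at threshold $\gamma$, plus $\gamma$ per party. In particular, the total correlation per copy vanishes iff $\gamma$ is at least the maximum normalized total correlation. It follows that the closed quantum entropy cone is preserved by Dilworth truncation, up to a correction for each party. We determine the least correction that depends only on $\gamma$ and the party's entropy. Finally, if $\gamma$ is not a critical value, a measurement can link almost all the records of two parties iff they lie in a common cluster.

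**Index Terms**

multivariate mutual information; normalized total correlation; Dilworth truncation; quantum entropy cone; database alignment

## I. Introduction

Info-clustering [2] groups random variables by their multivariate mutual information (MMI) [3]. Chan, Al-Bashabsheh and Zhou [1] showed that the clusters can be built from the bottom up, by repeatedly merging the sets of maximum normalized total correlation. Their argument uses only the submodularity of entropy. Von Neumann entropy is also submodular [5], so their algorithm runs unchanged on a multipartite quantum state. A natural question is what its output then measures.

The classical answer does not carry over. The MMI of random variables is their secret key capacity [3], [6], whereas a Bell pair has MMI 2 and yields one bit of key. There is a similar difficulty with the residual entropy, on which the proofs in [1] rest. Its Dilworth truncation is negative on a Bell pair at every positive threshold, and so is not the entropy function of any state.

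In this work, we answer the question for every finite-dimensional state, using one operation that does not depend on the state. Each party arranges its copies in a table of $m=2^{d\gamma}$ records of length $d$, and shuffles the table privately. We prove the following as $d\to\infty$.

1. The joint entropies of the shuffled tables are given by the Dilworth truncation at threshold $\gamma$ (Theorem 5.1). The MMI of every set of parties drops by exactly $\gamma$, or to zero.
2. The Dilworth truncation of a quantum entropy function lies in the closed quantum entropy cone after adding $\gamma/2$ per party, provided that $\gamma$ is at most twice each marginal entropy. The constant $1/2$ cannot be lowered. Theorem 5.3 gives the version for all $\gamma$.
3. The similarity of two parties, as stored in the data structure of [1, Section VI], is the threshold for linking almost all of their records (Theorem 6.1).

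The closest earlier results are classical. For subspace arrangements, the Dilworth truncation is realized by a generic hyperplane [7]. Operations preserving the closed Shannon entropy region are studied in [8]. The alignment of two shuffled databases was studied in [9], and its threshold for almost exact recovery is the mutual information [10]. Wang and Hu [11] showed that the MMI plays this role for several Gaussian views, and gave the corresponding condition for matching two of the views. On the quantum side, the total correlation is the randomness needed to erase all correlation by suitably chosen local unitaries [12], and hiding one system among many is the idea of convex splitting [13]. To our knowledge, none of the three results above was known for non-commuting states, and that case is the contribution of this work.

The difficulty is that the products of marginals over different partitions need not commute, so their typical subspaces cannot simply be intersected [14]. We get around this by giving each pair of parties a weakly entangled state of bounded entropy. These states appear only in the analysis. They implement a form of the tilting idea of Sen [16].

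The paper is organized as follows. Section II formulates the problem, and Section III gives two direct bounds. Section IV collects the tools for the main results in Section V. Section VI treats the linking of records, and Section VII concludes. Longer proofs are in the appendices.

## II. Problem formulation

Let $\rho$ be a state on finite-dimensional systems indexed by $V:=\{1,\dots,n\}$, $n\ge2$, with marginals $\rho_B$. Logarithms are to base 2. We write $S$ for the von Neumann entropy, $D$ for the relative entropy, $\mathbb 1$ for the identity operator, and $h(B):=S(\rho_B)$.

Let $\Pi(B)$ be the set of partitions of $B$, and $\Pi'(B)$ the set of those with at least two blocks. For a partition $\mathcal P$, put
$$h[\mathcal P]:=\sum_{C\in\mathcal P}h(C),\qquad \rho_{\mathcal P}:=\bigotimes_{C\in\mathcal P}\rho_C .$$
For $|B|>1$, the MMI is
$$I(\rho_B):=\min_{\mathcal P\in\Pi'(B)}I_{\mathcal P}(\rho_B),\qquad I_{\mathcal P}(\rho_B):=\frac{h[\mathcal P]-h(B)}{|\mathcal P|-1}. \tag{2.1}$$
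The normalized total correlation $J_{\rm T}(\rho_B)$ is the value of $I_{\mathcal P}$ at the partition into singletons. The Dilworth truncation of the residual entropy is
$$\hat h_\gamma(B):=\min_{\mathcal P\in\Pi(B)}h_\gamma[\mathcal P],\qquad h_\gamma[\mathcal P]:=h[\mathcal P]-\gamma|\mathcal P|, \tag{2.2}$$
with $\hat h_\gamma(\emptyset):=0$. For $\mathcal P\in\Pi'(B)$, these quantities are related by
$$h_\gamma[\mathcal P]-h_\gamma[\{B\}]=(|\mathcal P|-1)\big(I_{\mathcal P}(\rho_B)-\gamma\big). \tag{2.3}$$

The clusters at threshold $\gamma$ are the maximal sets $B$ with $I(\rho_B)>\gamma$. For distinct $i,j\in V$, define
$$I^*:=\max_{|C|>1}J_{\rm T}(\rho_C),\qquad \operatorname{sim}(i,j):=\max_{C\ni i,j}I(\rho_C). \tag{2.4}$$
Thus $i$ and $j$ share a cluster iff $\gamma<\operatorname{sim}(i,j)$. The following interpretation depends only on submodularity.

**Proposition 2.1 ([1], [2], [4])** *The clusters at threshold $\gamma$ are the non-singleton blocks of the finest partition attaining $\hat h_\gamma(V)$. They change at finitely many critical values of $\gamma$, the smallest being $I(\rho_V)$ and the largest $I^*$.* □

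**Definition 2.2** Let $\theta$ be an $n$-party state. Call the $m$ factors of $\theta^{\otimes m}$ *rows*. The share of a party in a row is a *record*, and its $m$ records form its *table*. Draw independent uniform permutations $\pi_1,\dots,\pi_n$ of $\{1,\dots,m\}$, and let $U_\pi$ move the record of party $i$ in row $t$ to position $\pi_i(t)$. The *shuffled state* is
$$\operatorname{Sh}_m(\theta):=\mathbb E\big[U_\pi\,\theta^{\otimes m}\,U_\pi^\dagger\big].$$ □

We study $\tau:=\operatorname{Sh}_m(\rho^{\otimes d})$. Its marginal on $B$ is $\tau_B=\operatorname{Sh}_m(\rho_B^{\otimes d})$, and a single table is left unchanged. The phrase *at rate $\gamma$* means that $\rho$ and $\gamma>0$ are fixed, $m=\lceil2^{d\gamma}\rceil$, and $d\to\infty$.

**Example 1** Parties 1 and 2 share a Bell pair, parties 3, 4 and 5 share a GHZ state, and all five know an independent uniform classical bit. Then
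$$I(\rho_{\{1,2\}})=3,\qquad I(\rho_{\{3,4,5\}})=\tfrac52,\qquad I(\rho_{\{3,4\}})=2,\qquad I(\rho_V)=1.$$
Agglomeration merges $\{1,2\}$ at 3, then $\{3,4,5\}$ at $5/2$, and finally everything at 1. □

## III. Direct bounds

Permuting all tables in the same way does not change $\theta^{\otimes m}$. Hence $\tau_C$ is a mixture of $(m!)^{|C|-1}$ states, each of entropy $md\,h(C)$, and
$$S(\tau_C)\le md\,h(C)+(|C|-1)\log m!.$$
By subadditivity over the blocks of a partition of $B$,
$$\frac{S(\tau_B)}{md}\le\hat h_\gamma(B)+\gamma|B|,\qquad\text{where }\gamma=\frac{\log m}{d}. \tag{3.1}$$
In the other direction, the problem can be reduced to a single row.

**Proposition 3.1** *For every $n$-party state $\theta$ and every $m\ge1$,*
$$\frac1mS(\operatorname{Sh}_m(\theta))\ge-\operatorname{tr}\theta\log\Omega-n\log e,\qquad \Omega:=\sum_{\mathcal P\in\Pi(V)}m^{|\mathcal P|-n}\,\theta_{\mathcal P}. \tag{3.2}$$ □

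PROOF See Appendix B. ■

For a classical source, (3.2) matches (3.1) to first order. One discards the sequences on which some $\rho_{\mathcal P}^{\otimes d}$ is atypically large, and their total probability is small by the union bound.

This step fails for subspaces. Two lines that are nearly orthogonal to a vector can span a plane containing it. Indeed, one test need not attain the individual Stein exponents against several non-commuting alternatives [15]. We will therefore apply (3.2) to an enlarged state.

## IV. Tilted subspaces and other tools

We use the data processing inequality for $D$ and the operator monotonicity of the logarithm. We also need the following known facts, in which inverses are taken on the support.

**Proposition 4.1**

(a) [17] *The closure $\overline\Sigma_n$ of the set of entropy functions of finite-dimensional $n$-party states is a convex cone.*

(b) [18] *If $0\le A\le\mathbb 1$ and $A'\ge0$, then*
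$$\mathbb 1-(A+A')^{-1/2}A(A+A')^{-1/2}\le2(\mathbb 1-A)+4A'.$$

(c) [19] *Let an ensemble be given by subnormalized states $\xi_e$ with sum $\xi$. If some measurement identifies $e$ with probability $p$, then the square-root measurement $\{\xi^{-1/2}\xi_e\,\xi^{-1/2}\}$ does so with probability at least $p^2$.* □

The first lemma restores the union bound for subspaces that carry linearly independent labels. It is a form of the tilted span of [16].

**Lemma 4.2** *Let $Q_1,\dots,Q_r$ be projectors. Let $v_1,\dots,v_r$ be unit vectors in another space, whose Gram matrix has least eigenvalue at least $\kappa>0$. If $F$ projects onto the sum of the ranges of the operators $Q_a\otimes|v_a\rangle\langle v_a|$, then*
$$F\le\kappa^{-1}\sum_aQ_a\otimes|v_a\rangle\langle v_a|.$$ □

PROOF Define $A$ on $\bigoplus_a\operatorname{ran}Q_a$ by $A(q_1,\dots,q_r):=\sum_aq_a\otimes v_a$. The Gram condition gives $A^\dagger A\ge\kappa\mathbb 1$. So every non-zero eigenvalue of $AA^\dagger=\sum_aQ_a\otimes|v_a\rangle\langle v_a|$ is at least $\kappa$. The range of $AA^\dagger$ is that of $F$. ■

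The second lemma turns a small conditional entropy into good tests. The tests have the integral form used in [20].

**Lemma 4.3** *Let a classical variable $E$ and a quantum system $Y$ be described by subnormalized states $\xi_e$ with sum $\xi$. Let $0<t<1$ and*
$$\epsilon:=\frac{S(E|Y)+1}{\log(1/t)}.$$
*Then there are operators $0\le T_e\le\mathbb 1$ with*
$$\sum_e\operatorname{tr}\xi_e(\mathbb 1-T_e)\le\epsilon,\qquad\sum_e\operatorname{tr}\xi\, T_e\le\epsilon/t .$$ □

PROOF See Appendix B. ■

## V. Main results

The upper bound (3.1) turns out to be tight for every state, uniformly in the number of rows.

**Theorem 5.1** *For every finite-dimensional $n$-party state $\rho$, there is a constant $c$ with the following property. For all $m\ge1$, $d\ge2$ and non-empty $B\subseteq V$, with $\gamma:=(\log m)/d$,*
$$0\le\hat h_\gamma(B)+\gamma|B|-\frac{S(\tau_B)}{md}\le c\sqrt{\frac{\log d}{d}}. \tag{5.1}$$ □

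PROOF See Appendix B. ■

Shuffling therefore lowers the hierarchies of all subsets of parties at once.

**Corollary 5.2** *At rate $\gamma$, for every $B$ with $|B|>1$,*
$$\frac{I(\tau_B)}{md}\to\max\{I(\rho_B)-\gamma,\,0\}.$$
*Moreover, $J_{\rm T}(\tau_V)/(md)\to0$ iff $\gamma\ge I^*$.* □

PROOF The first claim follows from (5.1) and Lemma A.1(a). By (5.1), the total correlation of $\tau$ per copy tends to
$$\max_{\mathcal P\in\Pi(V)}\ \sum_{C\in\mathcal P:|C|>1}(|C|-1)\big(J_{\rm T}(\rho_C)-\gamma\big).$$
This is zero iff no $C$ has $J_{\rm T}(\rho_C)>\gamma$. ■

**Example 2** For the state in Example 1, at rate $\gamma$,
$$\frac{S(\tau_V)}{md}\to\min\{1+4\gamma,\ 2+3\gamma,\ 7+\gamma,\ 10\}.$$
The turning points $1$, $5/2$ and $3$ are the three merging thresholds. Beyond $I^*=3$, the entropy is that of independent tables to first order. □

Part of the term $\gamma|B|$ in (5.1) is noise that each party can remove. Under permutations of its records, table $i$ decomposes as
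$$\bigoplus_\lambda\mathcal U_{i,\lambda}\otimes\mathcal W_\lambda ,$$
where the $\mathcal W_\lambda$ are the irreducible representations of the symmetric group. Let $\mathcal N_i$ be the channel that measures $\lambda$, keeps the outcome and $\mathcal U_{i,\lambda}$, and discards $\mathcal W_\lambda$. Put
$$\omega:=(\mathcal N_1\otimes\dots\otimes\mathcal N_n)(\rho^{\otimes md}),\qquad a(\gamma,x):=\max\{\gamma/2,\ \gamma-x\}.$$

**Theorem 5.3**

(a) *For every finite-dimensional $\rho$ and every $B\subseteq V$, at rate $\gamma$,*
$$\frac{S(\omega_B)}{md}\to\hat h_\gamma(B)+\sum_{i\in B}a\big(\gamma,h(\{i\})\big). \tag{5.2}$$

(b) *For every $f\in\overline\Sigma_n$ and $\gamma\ge0$, the function*
$$B\mapsto\hat f_\gamma(B)+\sum_{i\in B}a\big(\gamma,f(\{i\})\big)$$
*lies in $\overline\Sigma_n$. For $\gamma\le2\min_if(\{i\})$, this function is $\hat f_\gamma(B)+\gamma|B|/2$.*

(c) *If (b) holds for some $n\ge2$ with another function $a'(\gamma,x)$ in place of $a$, then $a'\ge a$ for all $\gamma,x\ge0$.* □

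PROOF See Appendix B. ■

Consequently, every linear inequality for von Neumann entropy implies a companion inequality.

**Corollary 5.4** *Suppose that $\sum_{B\ne\emptyset}c_B\,h(B)\ge0$ for all finite-dimensional $n$-party states. Then all such states also satisfy*
$$\sum_{B\neq\emptyset}c_B\,h(B)\ge\gamma_0\sum_{B\ne\emptyset}c_B\Big(1-\frac{|B|}2\Big),\qquad\gamma_0:=\min_{i\ne j}I(\rho_{\{i,j\}}).$$ □

PROOF Any two disjoint non-empty sets have mutual information at least $\gamma_0$. So merging two blocks never increases $h_{\gamma_0}[\mathcal P]$, and $\hat h_{\gamma_0}(B)=h(B)-\gamma_0$ for $B\neq\emptyset$. Also $\gamma_0\le2h(\{i\})$ for every $i$, by the Araki–Lieb inequality. Apply the assumed inequality to the function in Theorem 5.3(b). ■

## VI. Linking the records of two parties

Fix distinct $i,j\in V$. The permutation $\sigma:=\pi_j\pi_i^{-1}$ sends each position in table $i$ to the position in table $j$ that holds the same row.

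A *linker* is a joint measurement of all the shuffled tables $Y$, possibly depending on $\rho$, whose outcome is a map $\hat\sigma$ on $\{1,\dots,m\}$. Its *accuracy* is the expected fraction of positions $u$ with $\hat\sigma(u)=\sigma(u)$. One measurement must produce all the links, since it may destroy the records. Let $A^*$ be the best accuracy, and define
$$\Delta_\gamma(i,j):=\min\{h_\gamma[\mathcal P]\mid\mathcal P\in\Pi(V)\text{ has } i,j\text{ in one block}\}-\hat h_\gamma(V).$$

**Theorem 6.1** *For every finite-dimensional $\rho$, the following hold at rate $\gamma$.*

(a) *$S(\sigma|Y)/(md)\to\Delta_\gamma(i,j)$.*

(b) *If $\gamma<\operatorname{sim}(i,j)$, then $A^*\ge1-O(\sqrt{(\log d)/d})$. The tables in the cluster of $i$ and $j$ suffice for this.*

(c) *If $\gamma>\operatorname{sim}(i,j)$, then $\limsup A^*\le\operatorname{sim}(i,j)/\gamma<1$.* □

PROOF See Appendix B. ■

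**Example 3** Take $2<\gamma<5/2$ in Example 1. Almost all records of parties 3 and 4 can be linked by measuring tables 3, 4 and 5 together. This is impossible with tables 3 and 4 alone, because $I(\rho_{\{3,4\}})=2$. It is also impossible if every qubit is first measured in the computational basis, because this lowers $\operatorname{sim}(3,4)$ to 2. □

## VII. Conclusion

We have shown that the output of agglomerative info-clustering on a finite-dimensional quantum state has an exact operational meaning. The Dilworth truncation gives the entropy of the shuffled state, the maximum normalized total correlation is the rate at which the parties decouple to first order, and the clusters are the sets of tables that can be linked.

Two questions remain. Theorem 6.1 does not show that the accuracy tends to zero above the threshold, and it does not decide the accuracy at the threshold. Also, Theorem 5.3(c) concerns corrections that depend only on $\gamma$ and the marginal entropy. We have not determined the least correction for each individual state.

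## Appendix A: Two Properties of the Dilworth Truncation

**Lemma A.1**

(a) *Let $g(B):=\hat h_\gamma(B)+\sum_{i\in B}b_i$ for real numbers $b_i$. Then (2.1), computed with $g$ in place of $h$, equals $\max\{I(\rho_B)-\gamma,0\}$.*

(b) *$\Delta_\gamma(i,j)\ge\gamma-\operatorname{sim}(i,j)$.* □

PROOF (a) The $b_i$ cancel in (2.1), so take them to be zero. For $\mathcal P\in\Pi'(B)$, we have $g[\mathcal P]=h_\gamma[\mathcal Q]$ for some refinement $\mathcal Q$ of $\mathcal P$, and
$$g(B)\le g[\mathcal P]\le h_\gamma[\mathcal P].$$

If $I(\rho_B)\le\gamma$, then by (2.3) some $\mathcal P\in\Pi'(B)$ attains $\hat h_\gamma(B)$. For this partition $g[\mathcal P]=g(B)$, so the MMI of $g$ is zero.

If $I(\rho_B)>\gamma$, then $g(B)=h(B)-\gamma$. Applying (2.3) to $\mathcal Q$ gives
$$g[\mathcal P]-g(B)\ge(|\mathcal P|-1)\big(I(\rho_B)-\gamma\big).$$
Equality holds when $\mathcal P$ attains $I(\rho_B)$, since $g[\mathcal P]\le h_\gamma[\mathcal P]$.

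(b) Since $\Delta_\gamma\ge0$, assume $\gamma>\operatorname{sim}(i,j)$. Suppose a block $C$ of $\mathcal P$ contains $i$ and $j$. Replace $C$ by a partition attaining $I(\rho_C)$. By (2.3), this lowers $h_\gamma[\mathcal P]$ by at least $\gamma-\operatorname{sim}(i,j)$. ■

## Appendix B: Proofs of Main Results

PROOF (PROPOSITION 3.1) Write $\tau^{(k)}:=\operatorname{Sh}_k(\theta)$, with $\tau^{(0)}$ the trivial state. Averaging $\theta\otimes\tau^{(k-1)}$ over the permutations of $k$ records gives $\tau^{(k)}$, and $\tau^{(k)}$ commutes with every $U_\pi$. Hence
$$S(\tau^{(k)})=-\operatorname{tr}(\theta\otimes\tau^{(k-1)})\log\tau^{(k)}.$$
By data processing,
$$S(\tau^{(k)})-S(\tau^{(k-1)})-S(\theta)=D(\theta\otimes\tau^{(k-1)}\|\tau^{(k)})\ge D(\theta\|\bar\theta_k), \tag{B.1}$$
where $\bar\theta_k$ is the marginal of $\tau^{(k)}$ on the first record of every table.

These first records come from independent uniform rows. Group the parties according to which rows coincide. The resulting partition equals $\mathcal P$ with probability at most $k^{|\mathcal P|-n}$, and the records are then in the state $\theta_{\mathcal P}$. So $\bar\theta_k\le(m/k)^n\,\Omega$ for $k\le m$.

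By (B.1) and operator monotonicity,
$$S(\tau^{(k)})-S(\tau^{(k-1)})\ge-\operatorname{tr}\theta\log\Omega-n\log(m/k).$$
Sum over $k=1,\dots,m$ and use $m^m/m!\le e^m$. ■

PROOF (THEOREM 5.1) The first inequality is (3.1). For the second, the case $|B|=1$ is trivial, and by restricting $\rho$ it suffices to treat $B=V$. Put
$$h_0:=\sum_ih(\{i\}),\qquad\mu:=\hat h_\gamma(V)+n\gamma=\min_{\mathcal P}\big(h[\mathcal P]+(n-|\mathcal P|)\gamma\big).$$
Then $\mu\le h_0$, and $h[\mathcal P]\le h_0$ for all $\mathcal P$. All constants below depend only on $\rho$. We use $|\Pi(V)|\le n^n$.

*Enlarging the state.* Let $\delta:=1/d$ and $L:=\lceil2^{dh_0}\rceil$. Give each pair of parties two new registers, one for each party, in the state
$$|\alpha\rangle:=\sqrt{1-\delta}\,|00\rangle+\sqrt{\delta/L}\,\sum_{l=1}^L|ll\rangle.$$
Each register has the marginal
$$\beta=(1-\delta)|0\rangle\langle0|+\frac\delta L\sum_{l=1}^L|l\rangle\langle l|,\qquad S(\beta)\le1+\delta\log L\le2+h_0.$$

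Let $\theta$ be the product of $\rho^{\otimes d}$ with these $\binom n2$ states. Tracing the new registers out of $\operatorname{Sh}_m(\theta)$ leaves $\tau$. Each of the $n(n-1)$ columns of new registers has the state $\beta^{\otimes m}$. By subadditivity,
$$S(\tau)\ge S(\operatorname{Sh}_m(\theta))-m\,n(n-1)(2+h_0). \tag{B.2}$$

*Labelling the partitions.* We have $\theta_{\mathcal P}=\rho_{\mathcal P}^{\otimes d}\otimes\alpha_{\mathcal P}$. Here $\alpha_{\mathcal P}$ has the factor $|\alpha\rangle\langle\alpha|$ for each pair inside a block, and $\beta\otimes\beta$ for each other pair.

Let $v_{\mathcal P}$ be the product vector with the factor $|\alpha\rangle$ for pairs inside a block and $|00\rangle$ for the other pairs. It is an eigenvector of $\alpha_{\mathcal P}$, and all the remaining eigenvalues are at most $\delta/L$. Hence
$$\alpha_{\mathcal P}\le|v_{\mathcal P}\rangle\langle v_{\mathcal P}|+L^{-1}\mathbb 1. \tag{B.3}$$

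Distinct partitions have distinct sets of pairs inside blocks. So the Gram matrix of the $v_{\mathcal P}$ is a principal submatrix of the $\binom n2$-th tensor power of the Gram matrix of $|\alpha\rangle$ and $|00\rangle$. The latter has least eigenvalue $1-\sqrt{1-\delta}\ge\delta/2$. Thus Lemma 4.2 applies to the $v_{\mathcal P}$ with
$$\kappa:=(2d)^{-\binom n2}.$$

*Removing the large eigenvalues.* For $s>0$, let $Q_{\mathcal P}$ project onto the eigenspaces of $\rho_{\mathcal P}^{\otimes d}$ with eigenvalues above $2^{s-d\,h[\mathcal P]}$.

Measure $\rho$ in an eigenbasis of $\rho_{\mathcal P}$, and record minus the logarithm of the eigenvalue. The support of $\rho$ lies in that of $\rho_{\mathcal P}$, so this random variable lies in $[0,R]$ for a constant $R>0$. Its mean is $-\operatorname{tr}\rho\log\rho_{\mathcal P}=h[\mathcal P]$. Hoeffding's inequality gives
$$\operatorname{tr}\rho^{\otimes d}Q_{\mathcal P}\le e^{-2s^2/(dR^2)}.$$

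Let $F$ project onto the sum of the ranges of all the $Q_{\mathcal P}\otimes|v_{\mathcal P}\rangle\langle v_{\mathcal P}|$. Take $s:=c_1\sqrt{d\log d}$ with $c_1$ sufficiently large. By Lemma 4.2,
$$\operatorname{tr}\theta F\le\kappa^{-1}n^n\,e^{-2s^2/(dR^2)}\le1/d. \tag{B.4}$$

*Bounding $\Omega$.* We have $\rho_{\mathcal P}^{\otimes d}\le Q_{\mathcal P}+2^{s-d\,h[\mathcal P]}\mathbb 1$ and $L^{-1}\le2^{-d\,h[\mathcal P]}$. Together with (B.3), these give
$$\theta_{\mathcal P}\le F+2^{1+s-d\,h[\mathcal P]}\,\mathbb 1.$$
Multiply by $m^{|\mathcal P|-n}\le1$ and sum over $\mathcal P$ to obtain
$$\Omega\le n^n(F+\nu\mathbb 1),\qquad\nu:=2^{1+s-d\mu}.$$

Since $F$ is a projector,
$$\log(F+\nu\mathbb 1)=(\log\nu)\mathbb 1+\log(1+1/\nu)\,F,$$
and $\log(1+1/\nu)\le1+dh_0$. By operator monotonicity and (B.4),
$$-\operatorname{tr}\theta\log\Omega\ge d\mu-1-s-n\log n-\frac{1+dh_0}{d}.$$
Proposition 3.1 and (B.2) now give $S(\tau)/m\ge d\mu-s-O(1)$, as desired. ■

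PROOF (THEOREM 5.3) (a) By Schur's lemma, shuffling table $i$ is the same as measuring $\lambda$ and replacing $\mathcal W_\lambda$ by its maximally mixed state. Hence
$$S(\tau_B)=S(\omega_B)+\sum_{i\in B}\ell_i, \tag{B.5}$$
where $\ell_i$ is the expectation of $\log\dim\mathcal W_\lambda$ when $\lambda$ is measured on $\rho_i^{\otimes md}$. This measurement is known as weak Schur sampling [21]. We evaluate $\ell_i$ by applying Theorem 5.1 to a purification.

Let $\psi$ be a two-party pure state with first marginal $\rho_i$. The vector $\psi^{\otimes md}$ is fixed when both tables are permuted in the same way. The irreducible representations of the symmetric group are self-dual. So the invariant subspace of $\mathcal W_\lambda\otimes\mathcal W_{\lambda'}$ is one-dimensional if $\lambda=\lambda'$, and zero otherwise.

Both parties therefore obtain the same outcome $\lambda$. Given this outcome, the state left by the two channels is pure. There are at most $2^m$ outcomes, so the output of the channels has entropy at most $m$. Applying (B.5) to $\psi$ gives
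$$2\ell_i\le S(\operatorname{Sh}_m(\psi^{\otimes d}))\le2\ell_i+m.$$

By Theorem 5.1, the middle term divided by $md$ tends to $\min\{\gamma,2h(\{i\})\}$. Thus
$$\frac{\ell_i}{md}\to\min\{\gamma/2,\,h(\{i\})\}=\gamma-a\big(\gamma,h(\{i\})\big).$$
Substituting this and (5.1) into (B.5) proves (5.2).

(b) Suppose first that $f$ is an entropy function and $\gamma>0$. By (a), the stated function is a limit of positive multiples of entropy functions. It lies in $\overline\Sigma_n$ by Proposition 4.1(a). The general case follows because the formula is continuous in $f$ and $\gamma$.

(c) Let parties 1 and 2 share a pure state with marginal entropy $x$, and let the other parties be trivial. Then $\hat h_\gamma(\{1\})=x-\gamma$ and $\hat h_\gamma(\{1,2\})\le-\gamma$. Functions in $\overline\Sigma_n$ are non-negative, so $a'(\gamma,x)\ge\gamma-x$ and $2a'(\gamma,x)\ge\gamma$. ■

PROOF (LEMMA 4.3) Work on the support of $\xi$. For $x>0$, put
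$$\phi(x):=\sum_e\operatorname{tr}\xi_e\log(\xi_e+x\xi).$$
Since $\xi_e\le\xi$, operator monotonicity gives $\phi(1)\le1-S(Y)$ and $\phi(t)\ge-S(EY)$. Therefore $\phi(1)-\phi(t)\le S(E|Y)+1$. By the mean value theorem in the variable $\ln x$, some $x\in[t,1]$ satisfies
$$x\,\phi'(x)\ln2\le\epsilon .$$

The derivative of the natural logarithm at a positive definite operator $A$ is the map
$$\mathcal D_A(X):=\int_0^\infty(A+u)^{-1}X(A+u)^{-1}\,du.$$
This map is positive and self-adjoint for the trace inner product, and $\mathcal D_A(A)=\mathbb 1$.

Set $A_e:=\xi_e+x\xi$ and $T_e:=\mathcal D_{A_e}(\xi_e)$. Then $T_e\ge0$ and $\mathbb 1-T_e=\mathcal D_{A_e}(x\xi)\ge0$. By self-adjointness,
$$x\,\phi'(x)\ln2=\sum_e\operatorname{tr}\xi_e(\mathbb 1-T_e)=x\sum_e\operatorname{tr}\xi\,T_e.$$
Both bounds follow, since $x\ge t$. ■

PROOF (THEOREM 6.1) (a) We have $S(\sigma|Y)=\log m!+S(Y|\sigma)-S(Y)$. Given $\sigma$, the state of $Y$ is unitarily equivalent to the shuffled state in which $i$ and $j$ form a single party. Apply Theorem 5.1 to this $(n-1)$-party state and to $\rho$. Since $\log m!/(md)\to\gamma$, the terms linear in $\gamma$ cancel and leave $\Delta_\gamma(i,j)$.

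(c) For a linker of accuracy $A$, data processing and Fano's inequality give
$$S(\sigma|Y)\le\sum_uH\big(\sigma(u)\mid\hat\sigma(u)\big)\le m\big(1+(1-A)\log m\big).$$
The claim follows from (a) and Lemma A.1(b).

(b) Discard the tables outside the cluster of $i$ and $j$. We may then assume that $I(\rho_V)>\gamma$. Fix $\gamma'$ with $\gamma<\gamma'<I(\rho_V)$, and put $M:=\lceil2^{d\gamma'}\rceil$ and $\tau^{(k)}:=\operatorname{Sh}_k(\rho^{\otimes d})$. We take $d$ to be large.

*A larger system with small conditional entropy.* In the system with $k$ rows, let $E$ list the positions, in the other $n-1$ tables, of the row that comes first in table $i$. Then $E$ is uniform on $k^{n-1}$ values. Given $E$, the state is unitarily equivalent to $\rho^{\otimes d}\otimes\tau^{(k-1)}$. Hence
$$\eta_k:=S(E|Y)=(n-1)\log k+d\,h(V)+S(\tau^{(k-1)})-S(\tau^{(k)}),$$
and $\eta_k\ge0$ because $E$ is classical.

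By (2.3), the trivial partition attains the Dilworth truncation at the threshold $(\log M)/d$. Summing over $k$ and applying Theorem 5.1 gives
$$\sum_{k=1}^M\eta_k=(n-1)\log M!+Md\,h(V)-S(\tau^{(M)})\le cM\sqrt{d\log d}.$$
So some $k\in[M/2,M]$ has $\eta_k\le2c\sqrt{d\log d}$. Fix this $k$ and apply Lemma 4.3 with $t:=m/k$. Since $\log(1/t)\ge(\gamma'-\gamma)d-O(1)$, we obtain tests $T_e$ with $\epsilon=O(\sqrt{(\log d)/d})$.

*Decoding one row.* In the $k$-row system, choose uniformly a set of $m$ rows that includes the row coming first in table $i$. Reveal, for each table, the set of positions these rows occupy. Let $\mathcal C$ be the set of values $e$ that use only revealed positions.

Then $E\in\mathcal C$. Any $e\ne E$ uses a record from another row. So, given the permutations, $e$ belongs to $\mathcal C$ with probability at most $(m-1)/(k-1)\le t$.

With $G:=\sum_{e\in\mathcal C}T_e$, measure the operators $G^{-1/2}T_eG^{-1/2}$ for $e\in\mathcal C$. By Proposition 4.1(b) and Lemma 4.3, the probability of not obtaining $E$ is at most
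$$2\epsilon+4t\sum_e\operatorname{tr}\tau^{(k)}T_e\le6\epsilon.$$

Given the revealed sets, the records in those positions form a shuffled system with $m$ rows. The other records form an independent shuffled system in the state $\tau^{(k-m)}$. A decoder holding an $m$-row system can therefore sample the revealed sets, place its records there in order, and prepare the other records itself. It thus finds $\sigma(1)$ with probability at least $1-6\epsilon$. By symmetry, the same holds for each single value $\sigma(u)$.

*Decoding all rows at once.* Use the square-root measurement for the whole permutation $\sigma$. Its operators are linear in the ensemble states. Summing them over the permutations with a given value at $u$ therefore yields the square-root measurement for $\sigma(u)$. By Proposition 4.1(c), each link is correct with probability at least $(1-6\epsilon)^2$. Hence $A^*\ge1-12\epsilon$. ■

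## References

[1] C. Chan, A. Al-Bashabsheh, and Q. Zhou, "Agglomerative info-clustering: Maximizing normalized total correlation," *IEEE Trans. Inf. Theory*, 2021.

[2] C. Chan, A. Al-Bashabsheh, Q. Zhou, T. Kaced, and T. Liu, "Info-clustering: A mathematical theory for data clustering," *IEEE Trans. Mol. Biol. Multi-Scale Commun.*, vol. 2, no. 1, 2016.

[3] C. Chan, A. Al-Bashabsheh, J. Ebrahimi, T. Kaced, and T. Liu, "Multivariate mutual information inspired by secret-key agreement," *Proc. IEEE*, vol. 103, no. 10, 2015.

[4] H. Narayanan, "The principal lattice of partitions of a submodular function," *Linear Algebra Appl.*, vol. 144, 1991.

[5] E. H. Lieb and M. B. Ruskai, "Proof of the strong subadditivity of quantum-mechanical entropy," *J. Math. Phys.*, vol. 14, 1973.

[6] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, no. 12, 2004.

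[7] L. Lovász, "Flats in matroids and geometric graphs," in *Combinatorial Surveys*. Academic Press, 1977.

[8] F. Matúš and L. Csirmaz, "Entropy region and convolution," arXiv:1310.5957.

[9] D. Cullina, P. Mittal, and N. Kiyavash, "Fundamental limits of database alignment," arXiv:1805.03829.

[10] F. Shirani, S. Garg, and E. Erkip, "A concentration of measure approach to database de-anonymization," arXiv:1901.07655.

[11] R. Wang and J. Hu, "Shared information governs multi-view planted matching," arXiv:2611.32892.

[12] B. Groisman, S. Popescu, and A. Winter, "Quantum, classical, and total amount of correlations in a quantum state," *Phys. Rev. A*, vol. 72, 032317, 2005.

[13] A. Anshu, V. K. Devabathini, and R. Jain, "Quantum communication using coherent rejection sampling," *Phys. Rev. Lett.*, vol. 119, 120506, 2017.

[14] L. Drescher and O. Fawzi, "On simultaneous min-entropy smoothing," in *Proc. IEEE ISIT*, 2013.

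[15] M. Mosonyi, Z. Szilágyi, and M. Weiner, "On the error exponents of binary state discrimination with composite hypotheses," *IEEE Trans. Inf. Theory*, vol. 68, no. 2, 2022.

[16] P. Sen, "Unions, intersections and a one-shot quantum joint typicality lemma," *Sādhanā*, vol. 46, 2021.

[17] N. Pippenger, "The inequalities of quantum information theory," *IEEE Trans. Inf. Theory*, vol. 49, no. 4, 2003.

[18] M. Hayashi and H. Nagaoka, "General formulas for capacity of classical-quantum channels," *IEEE Trans. Inf. Theory*, vol. 49, no. 7, 2003.

[19] H. Barnum and E. Knill, "Reversing quantum dynamics with near-optimal quantum and classical fidelity," *J. Math. Phys.*, vol. 43, 2002.

[20] S. Beigi and M. Tomamichel, "Lower bounds on error exponents via a new quantum decoder," preprint, 2023.

[21] A. M. Childs, A. W. Harrow, and P. Wocjan, "Weak Fourier-Schur sampling, the hidden subgroup problem, and the quantum collision problem," in *Proc. STACS*, 2007.
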